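\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CutP}{\textup{\textsc{Cut}}^\square}
\newcommand{\Real}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\spn}{span}
\newcommand{\mypar}{\subsection*}

\title{Projectively Unique Cut Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
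We ask to what extent the face lattice of a cut polytope determines its shape. We show that the cut polytope of a $3$-connected graph without separating triangles is projectively unique. For an arbitrary $3$-connected graph, the space of labeled realizations modulo projective transformations is homeomorphic to $\R^{3t}$, where $t$ is the number of strict $3$-sums needed to build the graph from such pieces. Moreover, we classify all graphs whose cut polytope is projectively unique.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Maximizing the weight of a cut in a graph amounts to optimizing a linear function over the graph's cut polytope. These polytopes also describe $\ell^1$-metrics and the correlations of binary random variables; see \cite{DL} for a comprehensive account.

Formally, a node set $S$ of a graph $G=(V,E)$ defines the \emph{cut} $\delta(S)$, which consists of the edges with exactly one end in $S$. The \emph{cut polytope} $\CutP(G)\subseteq\R^E$ has the indicator vectors of the cuts as its vertices.

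Most work on $\CutP(G)$ concerns its facets. They are known for $K_5$-minor-free graphs by Barahona and Mahjoub \cite{BM}, and for $K_{3,3}$-minor-free graphs by Chimani, Juhnke-Kubitzke, Nover, and R\"omer \cite{CJNR}. The latter authors also began to study cut polytopes as objects of discrete geometry. They proved that $\CutP(G)$ is simple only if $G$ has no $C_4$-minor, and simplicial for only six graphs.

The facets of a simple polytope, and the vertices of a simplicial one, can be perturbed freely without changing the face lattice. By \cite{CJNR}, these two ways of deforming a polytope are almost never available for $\CutP(G)$. This suggests the question: \emph{which cut polytopes can be deformed at all?} Projective transformations always preserve the face lattice, and a polytope is \emph{projectively unique} if they produce all polytopes with that face lattice.

Realization spaces of polytopes can be arbitrarily complicated \cite{RG}. The classical projectively unique examples are the $d$-polytopes with at most $d+2$ vertices or facets \cite[Exercise 4.8.30]{Gru}, and those built by McMullen's operations \cite{McM}. These cover a few small cut polytopes, such as $\CutP(K_4)$. Adiprasito and Ziegler \cite{AZ} constructed infinitely many examples in a fixed dimension. Among polytopes arising in combinatorics, Bogart, Gouveia, and Torres \cite{BGT} proved projective uniqueness for order polytopes of ranked posets without a $3$-element antichain, using the slack ideals of \cite{GMTW1,GMTW2}. Grande, Padrol, and Sanyal \cite{GPS} studied realizations of hypersimplices. Adiprasito, Kalmanovich, and Nevo \cite{AKN} showed that products of simplices, and hence the simple cut polytopes, have contractible realization spaces.

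Other rigidity results that apply to cut polytopes concern their symmetries \cite{DGL,FL} or their Minkowski summands \cite{HPS}. We are not aware of earlier work on the realizations of $\CutP(G)$ for general $G$, or even for $G=K_n$.

\mypar{Contribution and organization}
Section~\ref{sec:prelim} fixes notation and describes realizations as spaces of functions on the cuts.

In Section~\ref{sec:firm}, we introduce \emph{firm} graphs, which include all $3$-connected graphs without a separating triangle, and prove that their cut polytopes are projectively unique. In particular, this applies to all $4$-connected graphs. The proof uses only edge and triangle facets of $G$ and its contractions, so it needs no linear description of $\CutP(G)$.

In Section~\ref{sec:3conn}, we determine all realizations for $3$-connected graphs. Each strict $3$-sum contributes exactly three parameters, and there are no others.

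In Section~\ref{sec:all}, we treat arbitrary graphs without isolated nodes. The polytope $\CutP(G)$ is projectively unique if and only if $G$ is a union of at most two subgraphs, each an edge or a triangle, or $G$ arises from a firm graph by attaching triangles to distinct edges that lie in no triangle. In all other cases we construct uncountably many inequivalent realizations.

\section{Preliminaries}\label{sec:prelim}
We collect the required facts on graphs, cut polytopes, and realizations. General references are \cite{Die} for graphs and \cite{Gru} for polytopes.

\mypar{Graphs}
Graphs are finite and simple, and parallel edges are merged after a contraction. A graph whose cut polytope we consider has at least one edge and no isolated nodes. A node set is \emph{connected} if it is non-empty and induces a connected subgraph. Two disjoint node sets \emph{touch} if an edge joins them. The \emph{neighborhood} of a set consists of the nodes outside it that touch it. We identify components and triangles with their node sets, and often write $v$ for $\{v\}$. A triangle $T$ is \emph{separating} if $G-T$ is disconnected. If $G=G_1\cup G_2$ and $G_1\cap G_2$ is a complete graph on $k$ nodes, then $G$ is the \emph{strict $k$-sum} $G_1\oplus_k G_2$.

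A \emph{cell} of $G$ is a triangle, or an edge that lies in no triangle. A \emph{tip} is a node of degree $2$ whose neighbors are adjacent and have no other common neighbor.

\mypar{Cut Polytopes}
We identify a face of $\CutP(G)$ with the set of cuts it contains, and count the empty set and the whole polytope as faces. For a function $f$ on the cuts we abbreviate $f(\delta(S))$ to $f(S)$. For nodes $a,b$ in the same component, let
$$\chi_{ab}(S)=(-1)^{|S\cap\{a,b\}|}.$$
The affine functions on $\CutP(G)$ form the space $L(G)$ with basis $1$ and $\chi_e$, $e\in E$.

The \emph{trace} of a cut $\delta$ on a subgraph $H$ is $\delta\cap E(H)$. Via traces, functions on the cuts of $H$ become functions on the cuts of $G$, so $L(H)\subseteq L(G)$. The intersection of several such spaces is spanned by $1$ and the $\chi_e$ of the common edges. If $K$ is an edge or a triangle, then $L(K)$ consists of \emph{all} functions of the trace on $K$.

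We use three standard facts.
\begin{itemize}
\item \emph{Contraction.} Given disjoint connected node sets, the cuts that split none of them form a face. It is affinely isomorphic to the cut polytope of the graph in which each set is contracted to a node.
\item \emph{Switching.} For $W\subseteq V$, the map $\delta(S)\mapsto\delta(S\sd W)$ induces an affine symmetry of $\CutP(G)$.
\item \emph{Cell facets.} If $K$ is a cell and $\tau$ is a cut of $K$, then the cuts of $G$ whose trace on $K$ differs from $\tau$ form a facet. These are the facets given by the edge and triangle inequalities \cite[Section 3]{BM}.
\end{itemize}

\mypar{Realizations}
It is convenient to represent a polytope by its affine functions. This is the column space version of the slack model of \cite{GMTW1}.

\begin{defi}
A \emph{realization} for $G$ is a linear space $L$ of real functions on the cuts of $G$ such that the zero sets of the non-negative functions in $L$ are precisely the faces of $\CutP(G)$. Realizations $L$ and $L'$ are \emph{equivalent} if $L'=\lambda L$ for an everywhere positive function $\lambda$. We denote the set of equivalence classes by $\Real(G)$ and give it the quotient topology from the Grassmannian.
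\end{defi}

If $Q$ is combinatorially equivalent to $\CutP(G)$, with its vertices labeled by the corresponding cuts, then the affine functions on $Q$ form a realization. Conversely, every realization contains a positive function. After dividing by it we can choose a basis $1,f_1,\dots,f_d$, and the points $(f_1(\delta),\dots,f_d(\delta))$ are the vertices of such a polytope $Q$. In particular, every realization has dimension $|E|+1$. Multiplying by $\lambda$ rescales the homogeneous coordinates of the vertices, so equivalence is projective equivalence of labeled polytopes. We call $\CutP(G)$ \emph{projectively unique} if $\Real(G)$ is a single point.

Switching a realization gives a realization, and restricting it to a face gives a realization of that face. For a set $\Phi$ of cuts, let $\langle\Phi\rangle\subseteq L^*$ be the span of the evaluations $f\mapsto f(\delta)$, $\delta\in\Phi$. If $\Phi$ is a face of dimension $k$, then $\dim\langle\Phi\rangle=k+1$.

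The functions in $L$ that vanish on a facet form a line. Hence, for a cell $K$ and a cut $\tau$ of $K$, there is a non-negative $s_{K,\tau}\in L$, unique up to a positive factor, whose support consists of the cuts with trace $\tau$. We put $s_K=\sum_\tau s_{K,\tau}$, which is a positive function.

\begin{lem}\label{lem:cell}
Let $L$ be a realization and $K$ a cell. A positive function $\lambda$ satisfies $\lambda L(K)\subseteq L$ if and only if $\lambda/s_K\in L(K)$. If the same $\lambda$ does so for all cells, then $L=\lambda L(G)$.
\end{lem}
\begin{proof}
The space $L(K)$ is spanned by the indicator functions of the traces $\tau$. The product of $\lambda$ with such an indicator lies in $L$ if and only if it is a multiple of $s_{K,\tau}$. The second claim holds because the spaces $L(K)$ span $L(G)$ and $\dim L=\dim L(G)$.
\end{proof}

The next lemma adapts Barahona's result on clique-sums \cite{Bar} to realizations.

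\begin{lem}\label{lem:glue}
Let $G$ be the strict sum of $G_1$ and $G_2$ along an edge or a triangle $K$. If $L_i$ is a realization for $G_i$ containing $L(K)$, for $i=1,2$, then $L_1+L_2$ is a realization for $G$.
\end{lem}
\begin{proof}
The cuts of $G$ are the pairs of cuts of $G_1$ and $G_2$ with equal trace on $K$. Let $f_1+f_2\geq0$ with $f_i\in L_i$, and let $\phi\in L(K)$ be the minimum of $f_1$ for a given trace on $K$. Then $f_1-\phi\in L_1$ and $f_2+\phi\in L_2$ are non-negative. So the zero sets of non-negative functions in $L_1+L_2$ are exactly the sets of cuts whose traces lie in prescribed faces of $\CutP(G_1)$ and $\CutP(G_2)$. This family does not depend on the $L_i$, and the choice $L_i=L(G_i)$ gives $L(G)$.
\end{proof}

\section{Firm Graphs}\label{sec:firm}

In this section, we prove projective uniqueness for the following class.

\begin{defi}
A graph $G$ is \emph{firm} if
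\begin{enumerate}[(F1)]
\item $G-e$ is $2$-connected for every edge $e$;
\item $G-\{a,b\}$ is connected whenever $a\neq b$ are adjacent or have a common neighbor;
\item $G$ has no separating triangle.
\end{enumerate}
\end{defi}

A firm graph is $2$-connected and has minimum degree at least $3$. Every $3$-connected graph satisfies (F1) and (F2).

By Lemma~\ref{lem:cell}, we have to find one scaling function that fits all cells. To this end, we compare how the functions $s_K$ change when a single node moves across a cut.

\mypar{Models and Ratios}
Let $G$ be connected and let $L$ be a realization for $G$. A \emph{model} $\X$ is a pair or triple of disjoint connected node sets, its \emph{parts}, that become a cell when each of them is contracted. Thus, a model consists of three pairwise touching sets, or of two touching sets such that no further node touches both. A cell is a model whose parts are single nodes.

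Restrict $L$ to the face given by this contraction, and take the facet function of the new cell for the empty trace. Its support consists of the cuts $\delta(S)$ with $S\subseteq V\setminus\bigcup\X$. We denote its values there by $s_\X(S)$; they are determined up to a common positive factor. For $v\notin\bigcup\X$, the \emph{ratio} of $\X$ is
$$r_v(\X)=s_\X(\{v\})/s_\X(\emptyset).$$
We write $\X\preceq\Y$ if each part of $\X$ lies in a part of $\Y$ and each part of $\Y$ contains a part of $\X$.

\begin{lem}\label{lem:mono}
If $\X\preceq\Y$, then $s_\X/s_\Y$ is constant on the subsets of $V\setminus\bigcup\Y$. In particular, $r_v(\X)=r_v(\Y)$ for $v\notin\bigcup\Y$.
\end{lem}
\begin{proof}
The face of $\Y$ is contained in that of $\X$. A cut in the smaller face splits $\bigcup\X$ if and only if it splits $\bigcup\Y$. So both facet functions define the same facet of the smaller face.
\end{proof}

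We will often use models with two parts of the following kind. If a connected set $Y$ neither contains nor touches $v$, and $M$ is a component of $G-Y-v$ touching $Y$, then $(Y,M)$ is a model.

A \emph{frame} for an edge $uv$ is a partition $(A,B)$ of $V\setminus\{u,v\}$ into connected sets whose contraction turns $G$ into $K_4$.

\begin{lem}\label{lem:K4}
Let $(A,B)$ be a frame for $uv$, and let
$$T=\{\delta(S):S\subseteq\{u,v\}\},\qquad T'=\{\delta(S\cup A):S\subseteq\{u,v\}\}.$$
Then $\langle T\rangle\cap\langle T'\rangle$ is a line. It is spanned by a functional $z(f)=\sum_{S\subseteq\{u,v\}}z_Sf(S)$ with $(-1)^{|S|}z_S>0$, and
$$r_v(u,A,B)=-z_\emptyset/z_{\{v\}}.$$
\end{lem}
\begin{proof}
The faces $T$ and $T'$ are tetrahedra, and $T\cup T'$ is a copy of $\CutP(K_4)$. So the intersection has dimension $4+4-7=1$. On this copy, consider the four facet functions of the triangles $(u,A,B)$ and $(v,A,B)$ for traces that do not separate $A$ from $B$. They vanish on $T'$ and are therefore annihilated by $z$. Their supports are the four pairs $\{\delta(S),\delta(S')\}\subseteq T$ with $|S\sd S'|=1$. This gives the signs, and the pair $\{\delta(\emptyset),\delta(v)\}$ gives the formula.
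\end{proof}

The following lemma lets us move nodes from one part of a model to another.

\begin{lem}\label{lem:slide}
Let $X,A,W,B$ be disjoint connected sets avoiding $v$, each touching the next in cyclic order. Then $\X=(X,A\cup W,B)$ and $\X'=(X,A,W\cup B)$ satisfy $r_v(\X)=r_v(\X')$ in each of the following cases:
\begin{enumerate}[(a)]
\item $A$ touches $B$;
\item $W$ touches $X$ but not $v$;
\item $W$ does not touch $X$, the node $v$ touches $X$, $A$, and $B$, and the set $Z=V\setminus(X\cup A\cup W\cup B)$ is connected.
\end{enumerate}
\end{lem}
\begin{proof}
In case (a) we have $\X\succeq(X,A,B)\preceq\X'$. In case (b), let $M$ be the component of $G-W-v$ containing $X\cup A\cup B$. Then
$$\X\succeq(X,W,B)\preceq(W,M)\succeq(X,A,W)\preceq\X'.$$
So Lemma~\ref{lem:mono} settles both cases. In case (c) we may thus assume that $A$ does not touch $B$.

First suppose that $X,A,W,B,Z$ are single nodes $u,a,w,b,v$. Put $c=1$ if $vw\in E$ and $c=0$ otherwise, so that $\dim L=8+c$. Let $T$, $T'$, $T''$ be the sets of cuts whose intersection with $\{aw,wb\}$ is $\emptyset$, $\{wb\}$, $\{aw\}$, respectively. Both $(\{a,w\},b)$ and $(a,\{w,b\})$ are frames for $uv$. By Lemma~\ref{lem:K4}, it suffices to show that the lines $\langle T\rangle\cap\langle T'\rangle$ and $\langle T\rangle\cap\langle T''\rangle$ coincide.

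Let $y\in\{u,v\}$ be non-adjacent to $w$. Contracting the connected set $V\setminus\{y,w\}$ gives a path with two edges. So for every cut $\delta$, the cuts $\delta\sd\delta(S)$ with $S\subseteq\{y,w\}$ form a quadrilateral face. If $\delta\in T''$, two of its vertices lie in $T'$. Hence the evaluations at $\delta$ and at $\delta\sd\delta(y)$ span the same space modulo $\langle T'\rangle$. This applies to $y=u$, and also to $y=v$ if $c=0$. Therefore
$$\dim\langle T'\cup T''\rangle\leq5+c.$$

The functions in $L$ that vanish on $T\cup T'$ form a space of dimension $1+c$. It is spanned by the $1+c$ functions $s_{K,\tau}$ with $aw\in\tau$, where $K$ is the unique cell containing $aw$. Their supports are disjoint and each meets $T''$. Thus $\langle T\cup T'\cup T''\rangle=L^*$, and
$$\dim\bigl(\langle T\rangle\cap\langle T'\cup T''\rangle\bigr)\leq4+(5+c)-(8+c)=1.$$
This space contains both lines, so they coincide.

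In general, consider $q=s_\X/s_{\X'}$ on the subsets of $Z$. Contracting $X,A,W,B,Z$ and applying the special case gives $q(Z)=q(\emptyset)$. Moreover,
$$\X\preceq(X,A\cup W\cup v,B)\succeq(X,A\cup v,B)\preceq(X,A\cup v,W\cup B)\succeq\X',$$
so $q$ is constant on the subsets of $Z$ avoiding $v$. The same argument for the realization switched at $v$ shows that $q$ is constant on the subsets containing $v$. Hence $q(\{v\})=q(Z)=q(\emptyset)$.
\end{proof}

\mypar{Ratios in Firm Graphs}
For the rest of this section let $G$ be firm. Then every edge $uv$ has a frame. Indeed, by (F1) there are two internally disjoint $u$-$v$-paths in $G-uv$. By (F2), their interiors extend to a partition of $G-\{u,v\}$ into two connected sets, and these touch.

Fix a node $v$ and write $r=r_v$. A \emph{model at} an edge $ab$ of $G-v$ is a model that avoids $v$ and has $\{a\}$ and $\{b\}$ among its parts.

\begin{lem}\label{lem:edge}
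Every edge $ab$ of $G-v$ admits a model at $ab$, and all such models have the same ratio $r(ab)$. If $av\notin E$, then $r(ab)=r(a,M)$, where $M$ is the component of $G-\{a,v\}$ containing $b$.
\end{lem}
\begin{proof}
If $av\notin E$, then any cell containing $ab$ is a model at $ab$, and every model $\X$ at $ab$ satisfies $\X\preceq(a,M)$. The case $bv\notin E$ is symmetric. Otherwise $abv$ is a triangle, so every model at $ab$ has three parts. The set $M=V\setminus\{a,b,v\}$ is connected by (F3), and it touches $a$ and $b$ since their degrees are at least $3$. Hence $(a,b,M)$ is a model at $ab$, and $\X\preceq(a,b,M)$ for every other one.
\end{proof}

Consequently, two consecutive edges of a cycle in $G-v$ have the same ratio if their common node is not adjacent to $v$. The next proposition deals with the neighbors of $v$.

\begin{prop}\label{prop:frame}
Let $(A,B)$ be a frame for the edge $uv$. Then $r(ua)=r(u,A,B)$ for every neighbor $a\neq v$ of $u$.
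\end{prop}
\begin{proof}
We may assume that $a\in A$. Let $J=G-\{u,v\}$, which is connected. A \emph{pocket} is a component of $J-y$, for some node $y$ of $J$, that contains $a$ and does not touch $v$. If there is no pocket, put $D=\emptyset$ and $y=a$; this is always the case for $3$-connected $G$. Otherwise, let $D$ be an inclusion-maximal pocket and $y$ its associated node. Then $\{u,y\}$ separates $D$ from $v$, so $yv\notin E$ by (F2). In both cases put $X=D\cup u$ and $A'=A\setminus D$.

\emph{Step 1: $r(u,A,B)=r(X,A',B)$.}
Assume $D\neq\emptyset$. The connected set $A$ meets $D$ and touches $v$, so it contains $y$. The connected set $B$ avoids $y$ and touches $v$, so it is disjoint from $D$. Thus $D\subseteq A$. As $y$ is the only neighbor of $D$ in $J$, the set $A'$ is connected and touches $v$ and $B$, whereas $D$ does not touch $B$. Now apply Lemma~\ref{lem:slide}(c) to the cyclic sequence $B,u,D,A'$.

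\emph{Step 2: shrinking $A'$ to $y$.}
Choose a path $y=w_0,\dots,w_k$ in $A'$ such that $w_k$ touches $B$, and put
$$A_i=\{w_0,\dots,w_i\},\qquad B_i=B\cup\{w_{i+1},\dots,w_k\},\qquad \X_i=(X,A_i,B_i).$$
Then $\X_k\preceq(X,A',B)$. We claim that $r(\X_i)=r(\X_{i-1})$ for $1\leq i\leq k$.

Put $w=w_i$. The two models are those of Lemma~\ref{lem:slide} for the sequence $X,A_{i-1},w,B_i$. By Lemma~\ref{lem:mono}, we may first enlarge $X$, $A_{i-1}$, and $B_i$ to disjoint connected sets avoiding $v$ and $w$. If $A_{i-1}$ and $B_i$ lie in the same component of $J-D-w$, we enlarge them until they touch and apply case (a).

Otherwise, we enlarge them to their components $A^*$ and $B^*$. Then $A^*\cup D$ is a component of $J-w$ that contains $a$ and is larger than $D$. It is not a pocket, so $A^*$ touches $v$. The sets $X$ and $B^*$ touch $v$ as well. Let $C_1,\dots,C_m$ be the other components of $J-D-w$. Each of them touches $w$ and has its neighborhood in $\{u,v,w\}$. There are three possibilities.
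\begin{itemize}
\item If $vw\in E$, then $uw\notin E$ by (F3), and every $C_j$ touches $v$ by (F2) applied to $\{u,w\}$.
\item If $vw\notin E$ and $u$ touches none of $w,C_1,\dots,C_m$, then every $C_j$ touches $v$, because $w$ is not a cut-node of $G$.
\item If $vw\notin E$ and $u$ touches $w$ or some $C_j$, then $X$ or $X\cup C_j$ is a connected set touching $w$.
\end{itemize}
In the first two, $X$ does not touch $w$ and $Z=v\cup C_1\cup\dots\cup C_m$ is connected, so case (c) applies. In the third, case (b) applies. This proves the claim.

\emph{Step 3: $r(\X_0)=r(ua)$.}
If $D=\emptyset$, then $\X_0$ is a model at $ua$. Otherwise $\X_0\preceq(y,M)$, where $M$ is the component of $G-\{y,v\}$ containing $X\cup B_0$. Take a $u$-$y$-path that starts with $ua$ and has its interior in $D$. It extends through $B_0$ to a cycle in $G-v$, and $u$ is the only node of the path adjacent to $v$. By Lemma~\ref{lem:edge}, all edges of the path have the same ratio, and the last one has ratio $r(y,M)$.
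\end{proof}

For an edge $uv$, the node $u$ is not a cut-node of $G-v$ by (F2). So it lies in a unique block $H_v$ of $G-v$. Likewise, let $H_u$ be the block of $G-u$ containing $v$.

\begin{lem}\label{lem:block}
Let $(A,B)$ be a frame for $uv$.
\begin{enumerate}[(i)]
\item Every cell $K$ of $G$ contained in $H_v$ satisfies $r_v(K)=r_v(u,A,B)$.
\item Every cell of $G$ not containing the edge $uv$ is contained in $H_u$ or in $H_v$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Consecutive edges of a cycle in $G-v$ have the same ratio. This follows from Proposition~\ref{prop:frame} if their common node is adjacent to $v$, and from Lemma~\ref{lem:edge} otherwise. So all edges of $H_v$ have the same ratio, which is $r_v(u,A,B)$ by Proposition~\ref{prop:frame}. Finally, $K$ is a model at each of its edges.

(ii) The claim is clear if the cell contains $u$ or $v$. So it suffices to show that every edge $e$ of $J=G-\{u,v\}$ lies in $H_u$ or $H_v$. Suppose that $e$ lies in neither. As $e$ is not in $H_v$, there are a node $y$ of $J$ and a component $D$ of $J-y$ not touching $u$ with $e\subseteq D\cup y$. Likewise, there are a node $y'$ and a component $D'$ of $J-y'$ not touching $v$ with $e\subseteq D'\cup y'$.

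The part of the frame that avoids $y$ touches $u$, so it is disjoint from $D$. Hence $D\cup y$ lies in one part, say $A$. Likewise $D'\cup y'$ lies in one part, which contains $e$ and is therefore $A$. A path in $J$ that starts in $B$ and ends with $e$ thus contains $y$ and $y'$. By symmetry, assume that $y$ does not come later than $y'$. If $y=y'$, then $D=D'$. Otherwise $y\notin D'$, so $D'\cup y'$ is a connected subset of $J-y$ containing $e$, and it lies in $D$. In both cases $D'$ touches neither $u$ nor $v$. Then $y'$ is a cut-node of $G$, a contradiction.
\end{proof}

We can now construct the scaling function.

\begin{thm}\label{thm:firm}
If $G$ is firm, then $\CutP(G)$ is projectively unique.
\end{thm}
\begin{proof}
Let $L$ be a realization. For every edge $g=uv$ choose a frame, and let $z^g\in L^*$ be the functional from Lemma~\ref{lem:K4}. We claim that
\begin{equation}\label{eq:kill}
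z^g(s_{K,\tau})=0\qquad\text{for all cells $K$ not containing $g$ and all $\tau$.}
\end{equation}
Write $z=z^g$ and $s=s_{K,\tau}$. By Lemma~\ref{lem:block}(ii) and symmetry, we may assume that $K$ lies in $H_v$. Then $r_v(K)=-z_\emptyset/z_{\{v\}}$ by Lemmas~\ref{lem:block}(i) and~\ref{lem:K4}. For $\tau=\emptyset$ this says
$$z_\emptyset\,s(\emptyset)+z_{\{v\}}\,s(\{v\})=0,$$
and for $\tau\neq\emptyset$ both terms vanish. Switching at $u$ preserves the sets $T$ and $T'$ of Lemma~\ref{lem:K4}. So the same identity for the switched realization reads
$$z_{\{u\}}\,s(\{u\})+z_{\{u,v\}}\,s(\{u,v\})=0.$$
The sum of the two identities is \eqref{eq:kill}.

For a cell $K$, consider the matrix with entries $z^g(s_{K,\tau})$, whose rows are indexed by the edges $g$ of $K$ and whose columns are indexed by the cuts $\tau$ of $K$. By the signs in Lemma~\ref{lem:K4}, an entry is negative if $g\in\tau$ and positive otherwise. Every vector in $\{+,-\}^{E(K)}$, or its negative, is thus the sign vector of a column. Hence no non-trivial combination of the rows vanishes. Together with \eqref{eq:kill}, this shows that the $|E|$ functionals $z^g$ are linearly independent. Their common kernel is therefore a line $\R\lambda\subseteq L$.

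The subspace $s_KL(K)$ of $L$ has dimension $|E(K)|+1$, and all but $|E(K)|$ of the $z^g$ vanish on it. So it contains $\lambda$. Thus $\lambda/s_K$, and with it the sign of $\lambda$, belongs to $L(K)$ for every cell $K$. No edge lies in all cells, since an edge joining the two parts of a frame for $g$ is disjoint from $g$. Hence $\lambda$ has constant sign, and we may assume $\lambda>0$. Lemma~\ref{lem:cell} gives $L=\lambda L(G)$.
\end{proof}

\begin{cor}
The cut polytopes of all $4$-connected graphs, of $K_n$ for $n\geq4$, of $K_{m,n}$ for $m,n\geq3$, and of $K_{1,m,n}$ for $m,n\geq2$ are projectively unique.
\end{cor}
\begin{proof}
These graphs are $3$-connected and have no separating triangle.
\end{proof}

The correlation polytope, or Boolean quadric polytope, in $n\geq3$ variables is affinely isomorphic to $\CutP(K_{n+1})$ \cite{DS}. So it is projectively unique as well.

\section{$3$-connected Graphs}\label{sec:3conn}

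In this section, we allow separating triangles. We first show that a projectively unique piece keeps its shape inside a larger graph. The statement includes tips, which we need in Section~\ref{sec:all}.

\begin{lem}\label{lem:piece}
Let $H$ be a $2$-connected induced subgraph of a connected graph $G$ such that $\CutP(H)$ is projectively unique. Assume that each component $C$ of $G-V(H)$ and its neighborhood $N$ satisfy:
\begin{itemize}
\item $N$ is a triangle, or $C$ consists of a tip of $G$;
\item $V(H)\setminus N$ is connected and touches every node of $N$.
\end{itemize}
Then for every realization $L$ for $G$ there is a positive function $\lambda$ with $\lambda L(K)\subseteq L$ for all cells $K$ of $G$ contained in $H$.
\end{lem}
\begin{proof}
Let $v$ lie in such a component $C$ and put $Y=V(H)\setminus N$. No node of $Y$ is adjacent to $v$. For $y\in Y$, let $M_y$ be the component of $G-\{y,v\}$ containing $H-y$. Every cell $K$ of $G$ that contains an edge of $H$ at $y$ satisfies $K\preceq(y,M_y)$. As $Y$ is connected, all these cells, for all $y\in Y$, have the same ratio $r_v$.

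The only cell of $G$ in $H$ that can miss $Y$ is $N$, and then $N$ is a triangle $abc$. In this case, let $K$ be a cell containing an edge from $a$ to $Y$, and let $M$ be the component of $G-Y-v$ containing $N$. Then
$$K\preceq(Y,M)\succeq(a,b,Y)\preceq(a,b,Y\cup c)\succeq N.$$
So all cells $K$ of $G$ in $H$ have the same ratio $r_v$.

Applying this to all switchings of $L$ shows that $s_K(S\sd v)/s_K(S)$ does not depend on $K$, for all $S\subseteq V$ and $v\notin V(H)$. After dividing $L$ by one of these $s_K$, we may therefore assume that all of them depend only on the trace on $H$.

Contracting each component $C$ into one of its neighbors gives a face that the trace map identifies with $\CutP(H)$. On this face, $L$ restricts to $\lambda L(H)$ for a positive function $\lambda$ of the trace on $H$. By Lemma~\ref{lem:cell}, $\lambda/s_K$ agrees with an element of $L(K)$ on this face, and hence everywhere. Thus $\lambda L(K)\subseteq L$.
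\end{proof}

Let $G$ be $3$-connected, and let
$$t(G)=\sum_{T}\bigl(c(G-T)-1\bigr),$$
where $T$ runs over the triangles and $c$ counts components. If $t(G)>0$, choose a separating triangle $T$ and a component $C$ of $G-T$ with $|C|$ minimal. Then $G$ is the strict $3$-sum of the $3$-connected graphs $G-C$ and $G[C\cup T]$. By minimality, the latter has no separating triangle, and $t(G-C)=t(G)-1$. By induction,
$$G=G_0\oplus_3G_1\oplus_3\dots\oplus_3G_t,\qquad t=t(G),$$
where each $G_j$ is $3$-connected and firm. For $j\geq1$, the graph $G_j$ meets $G_0\cup\dots\cup G_{j-1}$ in a triangle $T_j$, which lies in some $G_{p(j)}$ with $p(j)<j$.

\begin{thm}\label{thm:3conn}
Let $G$ be $3$-connected and decomposed as above. For positive functions $h_j\in L(T_j)$, $1\leq j\leq t$, put $\lambda_0=1$ and $\lambda_j=h_j\lambda_{p(j)}$. Then
\begin{equation}\label{eq:twist}
\lambda_0L(G_0)+\lambda_1L(G_1)+\dots+\lambda_tL(G_t)
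\end{equation}
is a realization for $G$. Every realization is equivalent to one of this form, and its class determines each $h_j$ up to a constant factor. The space $\Real(G)$ is homeomorphic to $\R^{3t(G)}$.
\end{thm}
\begin{proof}
Assume inductively that $L'=\sum_{i<j}\lambda_iL(G_i)$ is a realization for $G_0\cup\dots\cup G_{j-1}$. Then so is $\lambda_j^{-1}L'$, and it contains $h_j^{-1}L(T_j)=L(T_j)$. By Lemma~\ref{lem:glue}, the space $\lambda_j^{-1}L'+L(G_j)$ is a realization for $G_0\cup\dots\cup G_j$. Multiplying by $\lambda_j$ completes the induction.

Conversely, let $L$ be any realization. The neighborhood of a component of $G-V(G_j)$ lies in a triangle of $G_j$, and equals it by $3$-connectivity. In particular, the cells of $G_j$ are cells of $G$. Theorem~\ref{thm:firm} and Lemma~\ref{lem:piece} now give positive functions $\lambda_j$ with $\lambda_jL(G_j)\subseteq L$. No edge of $G_j$ lies in all its cells, so $\lambda_j$ is unique up to a constant factor by Lemma~\ref{lem:cell}. By the same lemma, $h_j=\lambda_j/\lambda_{p(j)}$ lies in $L(T_j)$. Up to a constant factor, $h_j$ depends only on the class of $L$. Moreover, $\lambda_0^{-1}L$ contains the realization \eqref{eq:twist} defined by these $h_j$, and equals it by dimension.

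Since $\dim L(T_j)=4$, we obtain a bijection from $(\R_{>0}^4/\R_{>0})^t\cong\R^{3t}$ to $\Real(G)$. It is continuous because \eqref{eq:twist} has constant dimension. For the inverse, note that the linear space $\{\lambda:\lambda L(G_j)\subseteq L\}$ is always the line $\R\lambda_j$, since its positive elements are proportional. It therefore depends continuously on $L$.
\end{proof}

\begin{ex}
The graph $K_5-e$ is the strict $3$-sum of two copies of $K_4$, so $\Real(K_5-e)\cong\R^3$. Since $K_4$ and $K_5$ are firm, neither projective uniqueness nor its failure is preserved under taking minors. More generally, a planar triangulation $G$ with at least four nodes and $t$ separating triangles has $\Real(G)\cong\R^{3t}$. \hfill$\blacktriangleleft$
\end{ex}

\section{Arbitrary Graphs}\label{sec:all}

We now complete the classification, starting with two further sources of projectively unique cut polytopes. The polytopes in the first lemma are also covered by the classical constructions \cite{Gru,McM}; we include a short argument.

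\begin{lem}\label{lem:two}
If $G$ has at most two cells, then $\CutP(G)$ is projectively unique.
\end{lem}
\begin{proof}
For one cell this is Lemma~\ref{lem:cell}. Let $K$ and $K'$ be the two cells, sharing $c\in\{0,1\}$ edges, and let $L$ be a realization. Counting dimensions inside $L$ shows that $I=s_KL(K)\cap s_{K'}L(K')$ has dimension at least $1+c$. The sign of a function in $I$ lies in $L(K)\cap L(K')$, so it depends only on the trace on the common edges. Choose one cut for each of the $1+c$ such traces. Evaluation at these cuts maps $I$ injectively, and hence onto, $\R^{1+c}$. So $I$ contains a positive function, and Lemma~\ref{lem:cell} applies.
\end{proof}

\emph{Attaching a triangle} to an edge $ab$ means adding a node whose neighbors are $a$ and $b$. If $ab$ is a cell, the new node is a tip. On the polytope this is a double wedge, dual to McMullen's vertex splitting \cite{McM}. As that operation does not always preserve projective uniqueness (see \cite[Example 3.7]{GMTW2}), we argue directly.

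\begin{lem}\label{lem:tips}
Let $G$ arise from a firm graph by attaching triangles to distinct edges that lie in no triangle. Then $\CutP(G)$ is projectively unique.
\end{lem}
\begin{proof}
We use induction on the number of attached triangles, starting from Theorem~\ref{thm:firm}. Let $T=abw$ be one of them, with tip $w$. The graph $H=G-w$ is $2$-connected, and $H-\{a,b\}$ is connected by (F2) for the underlying firm graph. By Lemma~\ref{lem:piece}, we may scale a given realization $L$ so that it contains $L(K)$ for all cells $K\neq T$ of $G$.

The trace map identifies each of the faces $\{\chi_{aw}=1\}$ and $\{\chi_{aw}=-1\}$ with $\CutP(H)$. So on each of them, $L$ restricts to $\mu L(H)$ for some positive $\mu$. Choose cells $K\ni a$ and $K'\ni b$ of $H$ other than $ab$. They are disjoint, since $a$ and $b$ have no common neighbor in $H$. By Lemma~\ref{lem:cell}, we have $\mu\in L(K)\cap L(K')$, so $\mu$ is constant.

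Each $s_{T,\tau}$ is supported in one of the two faces, where it is a facet function in $L(H)$ for the cell $ab$. It is therefore constant on its support. Thus $L(T)\subseteq L$, and $L=L(G)$.
\end{proof}

It remains to deform all other cut polytopes. We call an edge \emph{far} from an edge $g$ if no cell contains both.

\begin{prop}\label{prop:flex}
Let $g=ab$ be an edge of $G$. Let $E\setminus\{g\}$ be partitioned into sets $F_1$ and $F_2$, each containing an edge far from $g$. Assume one of the following.
\begin{enumerate}[(a)]
\item $F_1$ consists of the edges meeting a set $C\subseteq V\setminus\{a,b\}$. The neighborhood $N$ of $C$ has at most one node, or lies in a cell containing $g$, or consists of $b$ and another neighbor of $a$.
\item $G$ is $2$-connected, and the subgraphs formed by $F_1$ and $F_2$ contain $a$ and $b$, respectively, and share exactly one node $c$, where $c\notin\{a,b\}$.
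\end{enumerate}
Then $\Real(G)$ is uncountable.
\end{prop}
\begin{proof}
Put $U_i=\spn\{\chi_e:e\in F_i\}$. For $0\leq\varepsilon<1$ let $h_\varepsilon=1+\varepsilon\chi_g$ and
$$L_\varepsilon=h_\varepsilon U_1+U_2+L(g).$$
We show that the non-negative functions in $L_\varepsilon$ have the same zero sets as those in $L_0=L(G)$.

\emph{Case (a).} Let $\Lambda$ be spanned by $1$ and the $\chi_{yz}$ for distinct $y,z\in N$. Since $|N|\leq3$, it contains every function that depends only on how a cut splits $N$. Each of the three assumptions on $N$ gives $\chi_g\Lambda\subseteq U_2+L(g)$. For $f_1\in U_1$, the function
$$\phi(S)=\min\{f_1(S'):S'\setminus C=S\setminus C\}$$
lies in $\Lambda$. Hence $f_2\mapsto\tilde f_2=f_2+\varepsilon\chi_g\phi$ is a bijection of $U_2+L(g)$, and
$$h_\varepsilon f_1+f_2=h_\varepsilon(f_1-\phi)+(\phi+\tilde f_2),\qquad f_1+\tilde f_2=(f_1-\phi)+(\phi+\tilde f_2).$$
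The first summands are non-negative and can be made zero by changing $S\cap C$, which does not affect $\phi+\tilde f_2$. So each of the two functions is non-negative if and only if $\phi+\tilde f_2$ is, and then they have the same zeros.

\emph{Case (b).} Fix $f_i\in U_i$. Write the minimum of $f_1$ for a given value of $\chi_{ac}$ as $\alpha_1+\beta_1\chi_{ac}$, and that of $f_2$ for a given value of $\chi_{bc}$ as $\alpha_2+\beta_2\chi_{bc}$. Let $M_\pm$ be the set of minimizers of $h_\varepsilon f_1+f_2$ among the cuts with $\chi_g=\pm1$. Since $\chi_{bc}=\chi_g\chi_{ac}$, it consists of those cuts with $\chi_g=\pm1$ that attain both conditional minima and minimize
$$\bigl((1\pm\varepsilon)\beta_1\pm\beta_2\bigr)\chi_{ac}.$$
The non-negative functions in $h_\varepsilon f_1+f_2+L(g)$ have exactly the zero sets $\emptyset$, $M_+$, $M_-$, and $M_+\cup M_-$.

Put $\gamma=1-\varepsilon$ if $\beta_1\beta_2>0$, and $\gamma=1+\varepsilon$ otherwise. For both choices of sign, $(1\pm\varepsilon)\beta_1\pm\beta_2$ has the same sign as $\gamma\beta_1\pm\beta_2$. So $\gamma f_1+f_2$ has the same sets $M_\pm$. As $(f_1,f_2)\mapsto(\gamma f_1,f_2)$ is a bijection of $U_1\times U_2$, the zero sets for $L_\varepsilon$ and $L_0$ agree.

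Thus every $L_\varepsilon$ is a realization. To distinguish them, let $Q_i$ be a cell containing an edge of $F_i$ far from $g$. Neither cell contains $g$. We have
$$h_\varepsilon L(Q_1)\subseteq L_\varepsilon\qquad\text{and}\qquad L(Q_2)\subseteq L_\varepsilon.$$
In case (b), this holds since $E(Q_i)\subseteq F_i$. In case (a), each edge of $Q_1$ lies in $F_1$ or within $N$, and $Q_2$ avoids $C$ because no edge within $N$ is far from $g$.

Suppose that $L_\varepsilon=\lambda L_\eta$ with $\lambda>0$. By Lemma~\ref{lem:cell}, $\lambda\in L(Q_2)$ and $\lambda h_\eta/h_\varepsilon\in L(Q_1)$. Taking logarithms gives $\log h_\eta-\log h_\varepsilon\in L(Q_1)+L(Q_2)$. This function also lies in $L(g)$, so it is constant. Hence $\eta=\varepsilon$.
\end{proof}

These deformations account for all remaining graphs.

\begin{thm}\label{thm:all}
For a graph $G$ without isolated nodes, the following are equivalent:
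\begin{enumerate}[(i)]
\item $\CutP(G)$ is projectively unique;
\item $\Real(G)$ is at most countable;
\item $G$ has at most two cells, or $G$ arises from a firm graph by attaching triangles (possibly none) to distinct edges that lie in no triangle.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:two} and~\ref{lem:tips}, (iii) implies (i), which implies (ii). We deduce (iii) from (ii) by induction on $|V|$.

Suppose that $G$ has a tip $w$ with neighbors $a$ and $b$. Then $ab$ is a cell of $G-w$, so every realization for $G-w$ is equivalent to some $L'$ containing $L(ab)$. By Lemma~\ref{lem:glue}, $L'+L(abw)$ is a realization for $G$, and it restricts to $L'$ on the face $\{\chi_{aw}=1\}$. Hence restriction maps $\Real(G)$ onto $\Real(G-w)$, and $G-w$ satisfies (iii) by induction. Both alternatives in (iii) are preserved by attaching a triangle to an edge that is a cell. So $G$ satisfies (iii).

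Now assume that $G$ has no tip and at least three cells. By (ii), Proposition~\ref{prop:flex} does not apply to $G$. We show that $G$ is firm.

\emph{$G$ is $2$-connected.} Otherwise, $G$ is the union of subgraphs $G_1$ and $G_2$, formed by non-empty edge sets, that share at most one node. Let $g\in E(G_2)$. All edges of $G_1$ are far from $g$. By Proposition~\ref{prop:flex}(a) with $C=V(G_1)\setminus V(G_2)$, no edge of $G_2$ is far from $g$. As $g$ was arbitrary, $G_2$ is a single cell. So is $G_1$ by symmetry, a contradiction.

\emph{(F3) holds.} Let $C$ and $C'$ be distinct components of $G-T$ for a triangle $T$. For an edge $g$ of $T$, a component meets an edge far from $g$ unless it is a single node with neighborhood $g$. So for one of the three choices of $g$, both $C$ and $C'$ meet such an edge, and Proposition~\ref{prop:flex}(a) applies.

\emph{(F2) holds.} Let $G-\{y,z\}$ be disconnected. Suppose first that $g=yz$ is an edge. By Proposition~\ref{prop:flex}(a), some component meets no edge far from $g$. It is a single node $w$ with neighborhood $g$. As $w$ is not a tip, $y$ and $z$ have a further common neighbor $u$. By (F3) for the triangle $yzu$, we get $V=\{y,z,u,w\}$. Then $G=K_4-e$ has only two cells, a contradiction.

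Suppose next that $yz\notin E$ and that $u$ is a common neighbor of $y$ and $z$. Put $g=uy$, and let $C$ be a component of $G-\{y,z\}$ avoiding $u$. The edges meeting $C$ are far from $g$, and so is $uz$. Again Proposition~\ref{prop:flex}(a) applies.

\emph{(F1) holds.} Let $c$ be a cut-node of $G-g$, where $g=ab$. As $G$ is $2$-connected, $G-g-c$ has exactly two components, one containing $a$ and the other $b$. If one of them were a single node, its two neighbors would violate (F2), since $|V|\geq4$. So each component contains an edge. These edges are far from $g$, because only $c$ can be a common neighbor of $a$ and $b$. Now Proposition~\ref{prop:flex}(b) applies, which is the final contradiction.
\end{proof}

A polytope has only finitely many labelings. By (ii), the classification therefore remains the same if projective uniqueness is defined for unlabeled polytopes.

\begin{ex}
Take two copies of a graph, identify an edge of one with an edge of the other, and delete that edge. For $K_{3,3}$ the result is firm: its only separating pair consists of two nodes at distance $3$. So $3$-connectivity is not necessary in Theorem~\ref{thm:firm}. For $K_5$ we obtain the graph whose facets are worked out in \cite[Section 3]{CJNR}. It has no tip and violates (F2), so its cut polytope has uncountably many inequivalent realizations. \hfill$\blacktriangleleft$
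\end{ex}

\section{Conclusion}
We have classified the graphs whose cut polytope is determined by its face lattice up to projective transformations, and described all realizations in the $3$-connected case. In particular, a cut polytope can be deformed only if the graph has a separator of at most three nodes.

For graphs that are not $3$-connected, Theorem~\ref{thm:all} decides whether $\Real(G)$ is a point but does not describe it otherwise. Contractibility is known for $3$-connected graphs by Theorem~\ref{thm:3conn}, and for products of simplices by \cite{AKN}. This suggests:

\begin{question}
Is $\Real(G)$ contractible for every graph $G$?
\end{question}

Cut polytopes are the cycle polytopes of cographic matroids. Contraction and switching have analogues for all binary matroids, but our ratios rely on moving a single node across a cut.

\begin{question}
Which binary matroids have a projectively unique cycle polytope?
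\end{question}

\end{document}
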